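# TIME VERSUS APPROXIMATION IN METRIC LABELING

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the metric labeling problem, the $n$ vertices of a weighted graph are mapped into a metric space of $k$ labels, so as to minimize the assignment costs plus the weighted distances across edges. Let $N$ be the input size. Chuzhoy and Naor proved that every constant approximation ratio is NP-hard, and that the ratio $(\log N)^{1/2-\delta}$ is out of reach unless NP has quasi-polynomial time algorithms.

We show that for every constant $0<\delta\le 1$, the best ratio achievable in randomized time $k^{O(n^{1-\delta})}N^{O(1)}$ is $\Theta(\delta\log n)$, with absolute implied constants. The lower bound uses superpolynomially many labels, and assumes that 3SAT with $m$ clauses requires randomized time $2^{m^{1-o(1)}}$. Under the same assumption, no polynomial time algorithm has ratio $o(\log n)$ even on graphs of treewidth $(\log n)^{1+\delta}$. Assuming only P $\ne$ NP, we rule out every ratio $O(\log\log N)$ in polynomial time. Finally, we prove unconditionally that for $3\le t\le n/2$ the Sherali–Adams and sum-of-squares relaxations of degree $t$ have worst-case integrality gap $\Theta(\log(n/t))$, already with at most $n^2$ labels.

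**Key words.** metric labeling, hardness of approximation, subexponential time, treewidth, sum of squares

**AMS subject classifications.** 68Q17, 68Q25, 68W25, 90C27

## 1. Introduction.

The metric labeling problem was introduced by Kleinberg and Tardos [19] as a model for classifying objects that are related in pairs. An instance consists of a graph $G=(V,E)$ with $n$ vertices and nonnegative edge weights $w$, a set $L$ of $k$ labels with a metric $d$, and a cost $c(v,\ell)\ge0$ for each vertex $v$ and label $\ell$. One seeks a labeling $f:V\to L$ that minimizes

$$Q(f)=\sum_{v\in V}c(v,f(v))+\sum_{uv\in E}w(u,v)\,d(f(u),f(v)).$$

We write $N$ for the length of the input, in which the metric is given as a table.

The algorithm of [19], combined with the tree embeddings of Fakcharoenphol, Rao, and Talwar [12], has ratio $O(\log k)$. Archer et al. [1] obtained the ratio $O(\log n)$ by rounding the earthmover relaxation of Chekuri et al. [7]. At the other extreme, exhaustive search finds an optimal labeling in time $k^nN^{O(1)}$. Dynamic programming does so in time $k^{\tau+1}N^{O(1)}$, given a tree decomposition of width $\tau$.

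Chuzhoy and Naor [10] proved that no constant ratio is achievable in polynomial time unless P = NP. They also excluded the ratio $(\log N)^{1/2-\delta}$ unless NP has quasi-polynomial time algorithms. Karloff et al. [18] then showed that the earthmover relaxation has integrality gap $\Omega(\log k)$. Manokaran et al. [20] turned such gaps into hardness for each fixed $k$ under the Unique Games Conjecture, of which a proof has recently been announced [22]. Chen and Zhu [8] followed this route to obtain the factor $\log^{1-\delta}k$ for the special case of 0-extension. As stated, the results for fixed $k$ give no factor that grows with the input. None of these results determines how much is gained by allowing more time.

*Our Results.* We strengthen the theorem of [10] with respect to the running time, the class of graphs, and the factor that is NP-hard. The first two improvements assume the *Satisfiability Hypothesis* (SH), which says that 3SAT with $m$ clauses has no randomized $2^{O(m^{1-\delta})}$ time algorithm for any $\delta>0$.

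1. **Running time.** For every $1\le t\le n$ there is a randomized $O(\log(2n/t))$-approximation running in time $k^tN^{O(1)}$ (Theorem 5.3). Under SH this is optimal, up to an absolute constant factor, for $t=n^{1-\delta}$ and every constant $0<\delta\le1$ (Theorem 3.1). Thus time $k^{n^{0.99}}N^{O(1)}$ improves on polynomial time by at most a constant factor.
2. **Treewidth.** Under SH, for every constant $\delta>0$, polynomial time algorithms have ratio $\Omega(\log n)$ even when given a tree decomposition of width $(\log n)^{1+\delta}$ (Theorem 4.5).
3. **NP-hardness.** For every constant $\gamma$, approximation within $\gamma\log\log N$ is NP-hard (Theorem 4.4).

The hard instances in the first result have up to $2^{n^{\delta/2}}$ labels, so their gap is logarithmic in $n$ but not in $N$. We do not prove the same time lower bound for general algorithms when $k$ is polynomial in $n$. We do prove its analogue, with no assumption, for the standard hierarchies of relaxations. For $3\le t\le n/2$, the Sherali–Adams and sum-of-squares relaxations of degree $t$ both have worst-case gap $\Theta(\log(n/t))$, and $k\le n^2$ suffices for the lower bound (Theorem 6.6).

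Our reductions follow the principle of [10] that a label should carry redundant information, so that inconsistent labels are far apart. Here the information is an assignment to a ball in the formula, as in Dinur's graph powering [11]. The sources of the other ideas are given where they are used.

*Organization.* Section 2 fixes the starting point of the reductions and defines the relaxations. Section 3 gives a short reduction with a linear number of vertices, and Section 4 runs it on many scales at once. Section 5 contains the algorithm, and Section 6 the integrality gap.

## 2. Preliminaries.

Logarithms are to base 2. All our lower bounds are for *restricted* metric labeling [7, 10], the special case in which assignment costs are $0$ or $\infty$. Each vertex $v$ then has a list $L(v)$ of permitted labels, and only the edges contribute to the cost. In a general instance, $L(v)$ denotes the set of labels of finite cost. A randomized algorithm has ratio $\rho$ if it returns a labeling of cost at most $\rho\cdot\mathrm{OPT}$ with probability at least $2/3$.

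Call a CNF formula $\phi$ *sparse* if every clause has between one and three variables and every variable occurs in between one and five clauses. Its *incidence graph* $H$ has a vertex for each clause and each variable, and an edge $(C,x)$ whenever $x$ occurs in $C$. We write $F$ for the edge set of $H$ and put $\nu=|F|$. Then $\nu/3\le|V(H)|\le2\nu$. Since degrees are at most 5, at most $36^r$ vertices lie within distance $2r$ of any vertex. Truth values are written as $\pm1$.

A sparse formula is a *Yes-instance* if it is satisfiable. It is a *No-instance* if every assignment violates at least $\epsilon\nu$ clauses, where $\epsilon$ is the constant in the next theorem. That theorem is the PCP theorem of quasi-linear length [3, 11], followed by the usual linear-size reduction of the number of occurrences [23, 13].

THEOREM 2.1. *There are a constant $\epsilon>0$ and a polynomial time reduction that maps a 3CNF formula with $m$ clauses to a sparse formula with $m\le\nu\le m(\log m)^{O(1)}$. Satisfiable formulas are mapped to Yes-instances, and unsatisfiable formulas to No-instances.*

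Hence, under SH, Yes-instances cannot be told from No-instances in time $2^{O(\nu^{1-\delta})}$ for any $\delta>0$. The deterministic form of SH goes back to Stearns and Hunt [26]; see [21] for a recent discussion. That form suffices for our lower bounds against deterministic algorithms. We do not use the Exponential Time Hypothesis.

Both reductions use soundness in the following form.

LEMMA 2.2. *Let $\phi$ be a No-instance. Suppose that each variable $x$ is given a value $s_x$, and each clause $C$ an assignment $\sigma^C$ that satisfies $C$. Then $\sigma^C(x)\ne s_x$ for at least $\epsilon\nu$ edges $(C,x)\in F$.*

*Proof.* Every clause violated by the assignment $(s_x)$ is incident to such an edge. □

A solution to the *Sherali–Adams relaxation of degree $t\ge2$* consists of a distribution $\mu_S$ on $\prod_{v\in S}L(v)$ for every set $S$ of at most $t$ vertices, such that $\mu_{S'}$ is the marginal of $\mu_S$ whenever $S'\subseteq S$. These distributions define a linear functional $\tilde{\mathbb E}$ on sums of functions that each depend on the labels of at most $t$ vertices. The *value* of the solution is $\tilde{\mathbb E}\,Q$.

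The *sum-of-squares relaxation of degree $t$* requires in addition that $\tilde{\mathbb E}\,p^2\ge0$ whenever $p$ is a sum of functions that each depend on at most $t/2$ vertices. The *integrality gap* of a relaxation is the ratio of OPT to the least value of a solution.

## 3. A Simple Hardness for Subexponential Time.

Fix a sparse formula $\phi$ and an integer $r\ge2$. The input graph is $H$ itself, with unit weights, so $n=\Theta(\nu)$.

Color the variables greedily with $36^r$ colors, so that variables at distance at most $2r$ in $H$ receive different colors. The label set is the grid

$$L=\{-r,\dots,r\}^{36^r},$$

with one coordinate for each color and with the $\ell_\infty$ metric. Thus $\log k\le 2^{7r}$.

For a vertex $u$ and a variable $z$, define the *height*

$$h(u,z)=\max\{0,\ r-\mathrm{dist}_H(u,z)\}.$$

If $uv$ is an edge, then all variables of positive height at $u$ or at $v$ lie within distance $r$ of $u$, and so have different colors. Given an assignment $\sigma$, define a label $\Phi(u,\sigma)$ as follows. For each $z$ with $h(u,z)>0$, the coordinate indexed by the color of $z$ equals $h(u,z)\sigma(z)$. All other coordinates are zero.

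The list of a variable $x$ consists of all labels $\Phi(x,\sigma)$. The list of a clause $C$ consists of the labels $\Phi(C,\sigma)$ for which $\sigma$ satisfies $C$. The instance can be built in time polynomial in $n$ and $k$.

*Yes-instance.* Let $\sigma$ satisfy $\phi$, and give each vertex $u$ the label $\Phi(u,\sigma)$. Heights change by at most 1 along an edge, and signs do not change. The cost is therefore at most $\nu$.

*No-instance.* Consider any labeling, and write the label of $u$ as $\Phi(u,\sigma^u)$, where $\sigma^u$ satisfies $u$ if $u$ is a clause. By Lemma 2.2, at least $\epsilon\nu$ edges $(C,x)$ have $\sigma^C(x)\ne\sigma^x(x)$. At the two ends of such an edge, the coordinate indexed by the color of $x$ has absolute values $r-1$ and $r$, and opposite signs. The edge costs at least $2r-1\ge r$, so the labeling costs at least $\epsilon r\nu$.

The gap is thus $\epsilon r$, while the number of vertices does not depend on $r$.

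THEOREM 3.1. *Assume SH. There is an absolute constant $c_0>0$ such that, for every constant $0<\delta\le1$, no algorithm for metric labeling runs in time $k^{O(n^{1-\delta})}N^{O(1)}$ and has ratio $c_0\delta\log n$. This holds even for unit weights, maximum degree 5, and $k\le2^{n^{\delta/2}}$.*

*Proof.* Take $r=\lfloor(\delta\log n)/14\rfloor$, so that $\log k\le n^{\delta/2}$. Building the instance and running the algorithm takes time $2^{O(n^{1-\delta/2})}=2^{O(\nu^{1-\delta/2})}$. With $c_0=\epsilon/15$, the gap $\epsilon r$ exceeds $c_0\delta\log n$ for large $n$. The algorithm would therefore tell Yes-instances from No-instances, contrary to SH. □

The gap of this construction is at most $2r$, because every edge costs between $1$ and $2r$. Increasing $r$ raises the number of labels doubly exponentially. In the next section we multiply the gap by $\Omega(g)$ while multiplying the logarithm of the size by only $O(g)$.

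## 4. The Multiscale Hardness Result.

We superimpose $g$ copies of the preceding construction. In the $i$th copy, every edge of $H$ is stretched into a path of $\ell_i$ edges and all heights are multiplied by $\ell_i$. Inconsistencies on this scale are $\ell_i$ times rarer, but each is $\ell_i$ times more expensive. When the lengths $\ell_i$ grow geometrically, the costs of inconsistencies on different scales add up. A consistent labeling pays only the maximum over the scales.

The graph we obtain is built by recursive replacement of edges. Such graphs give lower bounds for tree embeddings [16], and were used by Gupta, Talwar, and Witmer [17] to amplify the hardness of sparsest cut.

**4.1. Queries on $g$ Scales.** Fix integers $g\ge1$ and $r\ge2$, and put

$$B=4r,\qquad M=B^g,\qquad \ell_i=B^{i-1}\quad(1\le i\le g).$$

We regard each edge of $H$ as a segment of length 1, and extend $\mathrm{dist}_H$ to the points of these segments. Let $\langle y\rangle_b$ denote the distance from a real number $y$ to the nearest multiple of $b$.

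Consider a tuple $\mathbf e=(e_1,\dots,e_g)\in F^g$ and a *time* $\theta\in\{0,\dots,M\}$. For each scale $i$ we define two quantities.

- The *position* $p_i$ is the point of $e_i$ at distance $\langle\theta/\ell_i\rangle_2$ from its clause end. It travels from one end of $e_i$ to the other in $\ell_i$ time steps.
- The *radius* is $\rho_i=\langle\theta/\ell_i\rangle_B$, a number between $0$ and $2r$.

The *query* determined by $\theta$ and $\mathbf e$ is

$$q(\theta,\mathbf e)=(\theta,q_1,\dots,q_g),\qquad q_i=\begin{cases}p_i&\text{if }\rho_i>0,\\ *&\text{if }\rho_i=0.\end{cases}$$

An entry $q_i$ in the interior of $e_i$ reveals $e_i$. An entry that is a vertex of $H$ reveals only that vertex, and $*$ reveals nothing.

The height of a variable $z$ on scale $i$ at the query $q=q(\theta,\mathbf e)$ is the integer

$$h_i(q,z)=\ell_i\cdot\max\{0,\ \rho_i-\mathrm{dist}_H(p_i,z)\}.$$

It depends only on $q$, since it vanishes when $q_i=*$.

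**4.2. The Graph and the Labels.** The vertices of $G$ are the distinct queries. For each $1\le\theta\le M$ and each $\mathbf e\in F^g$ there is an edge $(\theta,\mathbf e)$ of weight 1 between $q(\theta-1,\mathbf e)$ and $q(\theta,\mathbf e)$. We keep parallel edges separate in the analysis; they can be merged by adding their weights.

Labels are integer vectors with one coordinate $(i,z)$ for each scale $i$ and variable $z$. For a query $q$ and assignments $\sigma_1,\dots,\sigma_g$, let

$$\Phi(q,\sigma_1,\dots,\sigma_g)=\big(h_i(q,z)\,\sigma_i(z)\big)_{i,z}.$$

The list $L(q)$ consists of the vectors of this form in which $\sigma_i$ satisfies $q_i$ whenever $q_i$ is a clause. The label set is the union of the lists, with the $\ell_\infty$ metric.

LEMMA 4.1. *We have $\nu^{g-1}\le n\le(8r\nu)^g$. The size of the instance and the time needed to build it are $2^{O(g(\log\nu+36^r))}$.*

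*Proof.* There are at most $(M+1)\nu^g$ queries, and the query at time 1 reveals $e_2,\dots,e_g$. A variable of positive height on scale $i$ is at distance less than $2r$ from $p_i$, and hence at distance at most $2r$ from the clause end of $e_i$. Each list therefore has at most $2^{g\cdot36^r}$ labels, and they can be enumerated. □

LEMMA 4.2. *The graph $G$ has a tree decomposition of width at most $2\nu+1$, which can be built within the same time bound.*

*Proof.* For $0\le i\le g$, an *$i$-block* is specified by an integer $0\le j<M/B^i$ and by $e_{i+1},\dots,e_g$. It consists of the edges $(\theta,\mathbf e)$ with $jB^i<\theta\le(j+1)B^i$ and with $e_1,\dots,e_i$ arbitrary. A 0-block is a single edge, and the only $g$-block is $G$.

At the times $jB^i$ and $(j+1)B^i$, the entries $q_1,\dots,q_i$ all equal $*$. The block therefore has a single vertex at each of these times, and we call these two vertices its *poles*. At every time in between, the query reveals $e_{i+1},\dots,e_g$. Hence different $i$-blocks meet only in poles.

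We show by induction that every $i$-block has a tree decomposition with bags of size at most $|V(H)|+2$, one of which contains both poles. This is clear for $i=0$. For $i\ge1$, the vertices of the block at times divisible by $B^{i-1}$ form $B+1$ layers. The first and last layers are the poles. The others are alternately copies of the set of variables and of the set of clauses.

Form a path of bags, each consisting of two consecutive layers and both poles. The $i$-block is a union of $(i-1)$-blocks, and each of them has its two poles in one of these bags. Attach its decomposition to that bag. □

**4.3. Analysis of the Reduction.**

**4.3.1. Yes-Instances.** Let $\sigma$ satisfy $\phi$, and give each query $q$ the label $\Phi(q,\sigma,\dots,\sigma)$. Along an edge of $G$, the radius $\rho_i$ changes by at most $1/\ell_i$ and the position $p_i$ moves by at most $1/\ell_i$. So every height changes by at most 2. Signs do not change, and the cost is at most $2|E|$.

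**4.3.2. No-Instances.** Let $\phi$ be a No-instance and fix any labeling. For each vertex, fix assignments $\sigma_1,\dots,\sigma_g$ that produce its label as in the definition of its list.

LEMMA 4.3. *For each scale $i$, at least $\epsilon|E|/(2\ell_i)$ edges have cost at least $r\ell_i$.*

*Proof.* A *window* is specified by an integer $0\le j<M/\ell_i$ and by all entries of $\mathbf e$ other than $e_i$. It consists of the $\ell_i\nu$ edges $(\theta,\mathbf e)$ with $j\ell_i<\theta\le(j+1)\ell_i$ and with $e_i$ arbitrary. The windows partition $E$. Call a window *deep* if $r\le(j\bmod B)\le3r-1$. Exactly half of the windows are deep, and $\rho_i\ge r$ at all vertices of a deep window.

A deep window consists of $\nu$ edge-disjoint paths, one for each choice of $e_i=(C,x)$. At one end time of the window we have $q_i=C$, and at the other $q_i=x$. The remaining entries of the query do not depend on $e_i$. So the path for $(C,x)$ joins a vertex $v_C$ that depends only on $C$ to a vertex $v_x$ that depends only on $x$.

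Apply Lemma 2.2, taking for $\sigma^C$ the assignment $\sigma_i$ of $v_C$, and for $s_x$ the value $\sigma_i(x)$ at $v_x$. For at least $\epsilon\nu$ pairs $(C,x)$, coordinate $(i,x)$ of the label has opposite signs at the two ends of the corresponding path. Everywhere on that path $\mathrm{dist}_H(p_i,x)\le1$, so this coordinate has absolute value at least $(r-1)\ell_i$. It changes sign on some edge, and that edge costs at least $2(r-1)\ell_i\ge r\ell_i$.

Thus at least an $\epsilon/\ell_i$ fraction of the edges in each deep window have the required cost. □

The lengths $\ell_i$ grow by a factor $B\ge2$, so $\sum_{i:\,r\ell_i\le y}r\ell_i\le2y$ for every $y\ge0$. Apply this to the cost $y$ of each edge and sum over the edges. By Lemma 4.3, the labeling costs at least

$$\frac12\sum_{i=1}^g r\ell_i\cdot\frac{\epsilon|E|}{2\ell_i}=\frac{\epsilon gr}{4}\,|E|.$$

**4.3.3. The Hardness Factors.** The gap between Yes-instances and No-instances is at least $\epsilon gr/8$. It remains to choose $g$ and $r$. In both proofs below, $\nu$ is sufficiently large.

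THEOREM 4.4. *For every constant $\gamma>0$, it is NP-hard to approximate metric labeling within a factor $\gamma\log\log N$.*

*Proof.* Let $g$ be a constant larger than $56\gamma/\epsilon$, and let $r=\lfloor(\log\log\nu)/6\rfloor$. Then $36^r\le\log\nu$, so by Lemma 4.1 the reduction takes time $\nu^{O(g)}$. In particular, $\log\log N\le\log\log\nu+O(1)\le7r$. The gap is at least $(\epsilon g/56)\log\log N>\gamma\log\log N$. □

THEOREM 4.5. *Assume SH, and let $\alpha\ge0$ and $\beta>0$ be constants with $\alpha+\beta<1$. There is a constant $c_1>0$ with the following property. On instances given with a tree decomposition of width $\tau\le(\log n)^{1/\beta}$, no algorithm for metric labeling runs in time $N^{O(\tau^\alpha)}$ and has ratio $c_1\log n$.*

*Proof.* Put $\eta=(1-\alpha-\beta)/2$, $g=\lceil\nu^\beta\rceil$, and $r=\lfloor(\eta\log\nu)/6\rfloor$. By Lemma 4.1, the instance is built in time $2^{O(\nu^{\beta+\eta})}$, and

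$$(g-1)\log\nu\le\log n\le2g\log\nu.$$

Lemma 4.2 gives a decomposition of width $\tau\le2\nu+1\le(\log n)^{1/\beta}$. The algorithm would run in time $2^{O(\nu^{\alpha+\beta+\eta})}=2^{O(\nu^{1-\eta})}$. Since $r\ge(\eta\log\nu)/7$, the gap is at least $(\epsilon\eta/112)\log n$. So any $c_1<\epsilon\eta/112$ gives a contradiction to SH. □

On these instances $\tau^\beta=o(\log n)$. Hence, under SH, no polynomial time algorithm has ratio $O(\tau^\beta)$ for any $\beta<1$. The reduction also recovers the quasi-polynomial bound of [10]: for $r=2$ and $g=\lceil\log^a\nu\rceil$ with a constant $a\ge1$, the size is quasi-polynomial and the gap is $\Omega((\log N)^{a/(a+1)})$.

## 5. A Matching Algorithm.

Archer et al. [1] round the earthmover relaxation along a random tree on $V$. We first fix the labels of a set $A$ of at most $s$ vertices, and then round along trees of at most about $n/s$ vertices each. The set $A$ is a density net in the sense of Chan, Dinitz, and Gupta [5]. The trees span the clusters of a random partition in the style of Călinescu, Karloff, and Rabani [4]. Sampling conditionally from Sherali–Adams distributions is standard; see, for example, [9].

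**5.1. A Net and a Forest.** Let $D$ be a pseudometric on $V$. For a forest $T$ on $V$, let $D_T(u,v)$ be the $D$-length of the path from $u$ to $v$ in $T$, or $\infty$ if there is none.

We use the tree embedding theorem [12] in its form without Steiner points [15]. It states that on any $b$ points one can sample, in polynomial time, a spanning tree $T$ with $\mathbb E\,D_T(u,v)\le O(\log2b)\,D(u,v)$ for all $u,v$. Points at distance zero are handled by merging them first.

LEMMA 5.1. *Let $1\le s\le n$ be an integer. In polynomial time one can find a nonempty set $A\subseteq V$ with $|A|\le s$, and sample a forest $T$ on $V$, such that for all $u,v\in V$,*

$$\mathbb E\,\min\{D_T(u,v),\ D(u,v)+2D(u,A)\}\le O(\log(2n/s))\,D(u,v).$$

*Proof.* Let $b=\lceil n/s\rceil$, and let $R(u)$ be the least radius of a closed ball around $u$ that contains at least $b$ points. Then $|R(u)-R(v)|\le D(u,v)$. Scan the points in order of nondecreasing $R$, and add $u$ to $A$ if its ball of radius $R(u)$ is disjoint from the balls of the points already added. This gives $|A|\le n/b\le s$ and $D(u,A)\le2R(u)$ for all $u$.

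Choose a uniformly random order on $V$ and an independent uniform $\lambda\in[1/8,1/4]$. Say that $z$ *captures* $u$ if $D(u,z)\le\lambda R(z)$. Every point captures itself. Put each point in the cluster of the first point that captures it.

If $R(z)>0$, the cluster of $z$ has fewer than $b$ points, and we span it by a tree from the embedding theorem. If $R(z)=0$, the cluster has diameter zero, and we span it by any tree. Let $T$ be the union of these trees.

Fix $u,v$ and write $\Delta=D(u,v)$. The minimum in the lemma is always at most $\Delta+4R(u)$, so we may assume that $R(u)>8\Delta$. Outcomes in which $u$ and $v$ share a cluster contribute $O(\log2b)\Delta$ to the expectation. In all other outcomes the minimum is at most $5R(u)$. It thus suffices to show that $u$ and $v$ are separated with probability $O(\log2b)\Delta/R(u)$.

If $z$ can capture $u$ or $v$, then

$$D(u,z)\le\Delta+\frac{R(z)}4\le\frac{R(u)}8+\frac{R(u)+D(u,z)}4,$$

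and so $D(u,z)\le R(u)/2$. There are therefore fewer than $b$ such points, and each has $R(z)\ge R(u)/2$. List them as $z_1,z_2,\dots$ in nondecreasing order of $\min\{D(u,z),D(v,z)\}/R(z)$.

If $u$ and $v$ are separated, then the first point that captures either of them captures exactly one. For this point to be $z_j$, the value $\lambda$ must lie in an interval of length at most $\Delta/R(z_j)$, which has probability at most $16\Delta/R(u)$. Given such a $\lambda$, each of $z_1,\dots,z_{j-1}$ captures $u$ or $v$. So $z_j$ must precede all of them, which has probability $1/j$. Summing over $j<b$ completes the proof. □

**5.2. Rounding.**

LEMMA 5.2. *Let $1\le s\le n$. A Sherali–Adams solution of degree $s+2$ can be rounded, in time polynomial in its size and in $N$, to a labeling whose expected cost is $O(\log(2n/s))$ times its value.*

*Proof.* Let $D(u,v)=\tilde{\mathbb E}\,d(f(u),f(v))$. This is a pseudometric, because any three vertices have a joint distribution. Take $A$ and $T$ from Lemma 5.1, and root each tree of $T$.

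Sample the labels of $A$ from $\mu_A$. Sample the label of each root $x$ from $\mu_{A\cup\{x\}}$, conditioned on the labels of $A$. Going down the trees, sample the label of a child $y$ of $x$ from $\mu_{A\cup\{x,y\}}$, conditioned on the labels of $A\cup\{x\}$. Under these rules a vertex of $A$ keeps the label it already has.

Fix $T$. By induction on depth, the labels of $A\cup\{x\}$ have distribution $\mu_{A\cup\{x\}}$ for every vertex $x$, and those of $A\cup\{x,y\}$ have distribution $\mu_{A\cup\{x,y\}}$ for every edge $xy$ of $T$. In particular, the expected assignment cost equals that of the relaxed solution. Moreover, $\mathbb E\,d(f(x),f(y))=D(x,y)$ whenever $xy\in T$ or $y\in A$.

Now apply the triangle inequality, either along $T$ or through the point of $A$ nearest to $u$. It gives

$$\mathbb E\,d(f(u),f(v))\le\min\{D_T(u,v),\ D(u,v)+2D(u,A)\}.$$

Averaging over $T$ and summing over the weighted edges proves the lemma. □

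THEOREM 5.3. *For every $1\le t\le n$, metric labeling has a randomized $O(\log(2n/t))$-approximation algorithm that runs in time $k^tN^{O(1)}$.*

*Proof.* We may assume that $k\ge2$. Let $s=\max\{1,\lfloor t^2/(\Lambda n)\rfloor\}$ for a large absolute constant $\Lambda$. The relaxation of degree $s+2$ is a linear program of size $(enk/s)^sN^{O(1)}$. If $s=1$, this is polynomial. Otherwise, since $\log(ey)\le2\sqrt y$ for $y\ge1$,

$$(enk/s)^s\le k^{3\sqrt{ns}}\le k^{3t/\sqrt\Lambda}.$$

For large $\Lambda$, the program can therefore be solved and rounded in time $k^tN^{O(1)}$. Since $s\ge t^2/(2\Lambda n)$, we have $\log(2n/s)=O(\log(2n/t))$. The theorem follows from Lemma 5.2 and Markov's inequality. □

For $t=n^{1-\delta}$ and large $n$ the ratio is $O(\delta\log n)$, which matches Theorem 3.1.

## 6. A Matching Integrality Gap.

In this section we show that Lemma 5.2 is optimal even for sum-of-squares solutions and polynomially many labels. As in the gap constructions of [18, 25], the label metric is a random structure lying over a sparse graph.

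Each list will be a copy of $\mathbb F_2^m$. Along an edge of cost 1, the label of one endpoint determines that of the other up to a constant number of bits. This freedom is too small to make any labeling cheap. However, it erases all information along every path of $m$ edges, and so the relaxation finds no contradiction.

Fix $n$ and $t\ge2$, and let

$$m=\lfloor\log(n/t)/100\rfloor,\qquad W=\mathbb F_2^m,\qquad r=\lfloor m/64\rfloor.$$

Until Theorem 6.6 we assume that $n/t$ exceeds a sufficiently large absolute constant.

**6.1. The Graph and the Labels.** Local sparsity of random graphs, and the long paths that it forces in small subgraphs, are familiar from the integrality gaps of [2, 6].

LEMMA 6.1. *There is a graph $G=(V,E)$ with $n$ vertices, at least $8n$ edges, maximum degree at most $2^{12}$, and girth greater than $m$, in which every set of $j\le8mt$ edges touches at least $(1-\frac1{6m})j$ vertices.*

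*Proof.* Include each possible edge independently with probability $40/n$. Let $1\le j\le8mt$ and $b=\lfloor(1-\frac1{6m})j\rfloor$, and note that $j/n\le2^{-96m}$. The probability that some $b$ vertices span $j$ edges is zero if $b<2$. Otherwise it is at most

$$\Big(\frac{en}b\Big)^b\Big(\frac{eb^2}{2j}\cdot\frac{40}n\Big)^j\le(20e^2)^j\Big(\frac bn\Big)^{j-b}\le\Big(20e^2\,(j/n)^{1/(6m)}\Big)^j\le2^{-8j}.$$

So the last property in the lemma holds with probability at least $0.99$, and deleting edges preserves it.

Delete one edge from each cycle of length at most $m$, and every edge with an endpoint of degree greater than $2^{12}$. The expected number of deletions is at most $40^m+20n\cdot2\cdot40/2^{12}\le n/2$. With probability at least $1/2$, at most $n$ edges are deleted. With probability at least $0.9$, the original graph has at least $9n$ edges. All three events therefore occur together with positive probability. □

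LEMMA 6.2. *There are subspaces $K_e\subseteq W$, $e\in E$, of dimension at most 20, such that the subspaces on any path of $m$ edges together span $W$.*

*Proof.* Let each $K_e$ be spanned by 20 independent uniform vectors. A path fails only if some nonzero vector is orthogonal to all of its $20m$ vectors, which has probability at most $2^{-19m}$. A path shares an edge with at most $m^22^{12m}$ paths, including itself. Since $e\cdot2^{-19m}\cdot m^22^{12m}\le1$, the Lovász local lemma applies. □

Fix such a graph, with unit weights, and such subspaces. Let $L=V\times W$ and $L(v)=\{v\}\times W$, so that $k=n2^m\le n^2$. A labeling is then a vector $a\in W^V$.

The metric depends on *shifts* $y_e\in W$, chosen below. For each edge $e=uv$, join the labels $(u,a_u)$ and $(v,a_v)$ whenever

$$a_u+a_v\in y_e+K_e. \tag{6.1}$$

Let $d$ be the minimum of $r$ and the shortest path distance in this graph on the labels.

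**6.2. The Cost of a Labeling.**

LEMMA 6.3. *The shifts can be chosen so that every labeling costs at least $r|E|/2$.*

*Proof.* Let $Z_u$ be the set of all sums $\kappa_1+\dots+\kappa_i$, where $i<r$, the edges $e_1,\dots,e_i$ form a walk in $G$ starting at $u$, and $\kappa_j\in K_{e_j}$. Each step offers at most $2^{12}\cdot2^{20}$ choices, so $|Z_u|\le2^{32r}\le2^{m/2}$. The set $Z_u$ does not depend on the shifts.

Suppose that an edge $e=uv$ costs less than $r$ under a labeling $a$. A shortest path between its two labels projects to a walk from $u$ to $v$. Together with $e$, this is a closed walk of length at most $r\le m$. The edges that it uses an odd number of times form a subgraph with all degrees even, which must be empty by the girth bound. So the shifts along the walk add up to $y_e$, and

$$y_e\in a_u+a_v+Z_u. \tag{6.2}$$

Fix an orientation of each edge, and choose the shifts independently and uniformly. For a fixed labeling, the events (6.2) are independent, and each has probability at most $2^{-m/2}$. At least half of them occur with probability at most $2^{|E|}2^{-m|E|/4}$. There are $2^{mn}\le2^{m|E|/8}$ labelings, and $m>8$. By the union bound, for some choice of shifts, every labeling has cost $r$ on more than half of the edges. □

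**6.3. The Sum-of-Squares Solution.** We regard (6.1) as a system of linear equations and apply the method of Grigoriev [14] and Schoenebeck [24].

A *derivation* is a family $\xi=(\xi_e)_{e\in E}$ with $\xi_e\in K_e^\perp$. Its *boundary* $\partial\xi\in W^V$ is given by $(\partial\xi)_v=\sum_{e\ni v}\xi_e$. For any family of vectors, $|\cdot|$ denotes the number of nonzero members.

LEMMA 6.4. *If $|\xi|\le8mt$, then $|\xi|\le4m|\partial\xi|$.*

*Proof.* Let $J$ be the subgraph formed by the $j=|\xi|$ edges with $\xi_e\ne0$, and let $S\subseteq V(J)$ be the support of $\partial\xi$. Every vertex of degree 1 in $J$ lies in $S$. Let $Y$ consist of $S$ and the vertices of degree at least 3 in $J$. Any other vertex of $J$ has degree 2, and its two edges carry the same vector.

No path of $m$ edges in $J$ has all its inner vertices outside $Y$. Indeed, its edges would carry a common nonzero vector orthogonal to all their subspaces, contrary to Lemma 6.2. Since the girth exceeds $m$, every cycle of $J$ therefore meets $Y$ at least twice. So $J$ splits at $Y$ into paths of fewer than $m$ edges with both ends in $Y$, and

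$$j\le\frac m2\sum_{v\in Y}\deg_Jv.$$

For $v\in Y\setminus S$ we have $\deg_Jv\le3(\deg_Jv-2)$. For $v\in S$ we have $\deg_Jv\le3(\deg_Jv-2)+4$. Since $\deg_Jv-2$ vanishes outside $Y$, Lemma 6.1 gives

$$\sum_{v\in Y}\deg_Jv\le6\big(j-|V(J)|\big)+4|S|\le\frac jm+4|S|.$$

Thus $j\le j/2+2m|S|$. □

LEMMA 6.5. *For any shifts, the sum-of-squares relaxation of degree $t$ has a solution of value $|E|$.*

*Proof.* For $\alpha\in W^V$, let $\chi_\alpha(a)=(-1)^{\sum_v\alpha_v\cdot a_v}$. Call $\alpha$ *derivable* if $|\alpha|\le t$ and $\alpha=\partial\xi$ for a derivation with $|\xi|\le4mt$. Such a $\xi$ is unique, by Lemma 6.4 applied to the difference of two candidates. Put $\mathrm{sgn}(\alpha)=(-1)^{\sum_e\xi_e\cdot y_e}$. Applying Lemma 6.4 to the sum of two derivations gives the following rule.

$(*)$ If $\alpha$ and $\alpha'$ are derivable and $|\alpha+\alpha'|\le t$, then $\alpha+\alpha'$ is derivable and $\mathrm{sgn}(\alpha+\alpha')=\mathrm{sgn}(\alpha)\,\mathrm{sgn}(\alpha')$.

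Let $|S|\le t$. By $(*)$, the derivable vectors supported in $S$ form a subspace on which $\mathrm{sgn}$ is a character. The equations $\chi_\alpha(a)=\mathrm{sgn}(\alpha)$, for $\alpha$ in this subspace, therefore define a nonempty affine subspace of $W^S$. Let $\mu_S$ be uniform on it. For every $\alpha$ supported in $S$,

$$\mathbb E_{\mu_S}\chi_\alpha=\begin{cases}\mathrm{sgn}(\alpha)&\text{if }\alpha\text{ is derivable},\\0&\text{otherwise.}\end{cases}$$

The right side does not depend on $S$, so the distributions are consistent.

To check positivity, consider the vectors $\alpha$ with $|\alpha|\le t/2$, and call two of them equivalent if their sum is derivable. By $(*)$, this is an equivalence relation. Choose a representative $\alpha_P$ in each class $P$. For $p=\sum_{|\alpha|\le t/2}p_\alpha\chi_\alpha$, rule $(*)$ gives

$$\tilde{\mathbb E}\,p^2=\sum_P\Big(\sum_{\alpha\in P}p_\alpha\,\mathrm{sgn}(\alpha+\alpha_P)\Big)^2\ge0.$$

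Finally, let $e=uv$ be an edge. The derivations supported on $e$ show that $\zeta\cdot(a_u+a_v+y_e)=0$ for all $\zeta\in K_e^\perp$ and all $a$ in the support of $\mu_{\{u,v\}}$. So (6.1) holds with probability 1, and each edge contributes exactly 1 to the value. □

**6.4. The Gap.**

THEOREM 6.6. *For $3\le t\le n/2$, the worst-case integrality gaps of the Sherali–Adams and sum-of-squares relaxations of degree $t$, over metric labeling instances with $n$ vertices, are both $\Theta(\log(n/t))$. The lower bound holds for restricted instances with unit weights, bounded degree, and at most $n^2$ labels.*

*Proof.* Every sum-of-squares solution is a Sherali–Adams solution. Lemma 5.2 with $s=t-2$ therefore gives the upper bound for both relaxations. If $n/t$ exceeds a sufficiently large absolute constant, Lemmas 6.3 and 6.5 give a gap of at least $r/2=\Omega(\log(n/t))$ for both. Otherwise $\log(n/t)=O(1)$, and the lower bound is trivial. □

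## REFERENCES

[1] A. Archer, J. Fakcharoenphol, C. Harrelson, R. Krauthgamer, K. Talwar, and É. Tardos, *Approximate classification via earthmover metrics*, in Proc. 15th SODA, 2004, pp. 1079–1087.

[2] S. Arora, B. Bollobás, L. Lovász, and I. Tourlakis, *Proving integrality gaps without knowing the linear program*, Theory Comput., 2 (2006), pp. 19–51.

[3] E. Ben-Sasson and M. Sudan, *Short PCPs with polylog query complexity*, SIAM J. Comput., 38 (2008), pp. 551–607.

[4] G. Călinescu, H. Karloff, and Y. Rabani, *Approximation algorithms for the 0-extension problem*, SIAM J. Comput., 34 (2005), pp. 358–372.

[5] T.-H. H. Chan, M. Dinitz, and A. Gupta, *Spanners with slack*, in Proc. 14th ESA, 2006.

[6] M. Charikar, K. Makarychev, and Y. Makarychev, *Integrality gaps for Sherali–Adams relaxations*, in Proc. 41st STOC, 2009.

[7] C. Chekuri, S. Khanna, J. Naor, and L. Zosin, *A linear programming formulation and approximation algorithms for the metric labeling problem*, SIAM J. Discrete Math., 18 (2004), pp. 608–625.

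[8] Q. Chen and W. Zhu, *Almost tight hardness of approximation for 0-extension*, arXiv:2611.33928, 2026.

[9] E. Chlamtáč, R. Krauthgamer, and P. Raghavendra, *Approximating sparsest cut in graphs of bounded treewidth*, in Proc. APPROX, 2010.

[10] J. Chuzhoy and J. Naor, *The hardness of metric labeling*, SIAM J. Comput., 36 (2006).

[11] I. Dinur, *The PCP theorem by gap amplification*, J. ACM, 54 (2007), article 12.

[12] J. Fakcharoenphol, S. Rao, and K. Talwar, *A tight bound on approximating arbitrary metrics by tree metrics*, in Proc. 35th STOC, 2003, pp. 448–455.

[13] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM, 45 (1998), pp. 634–652.

[14] D. Grigoriev, *Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity*, Theoret. Comput. Sci., 259 (2001), pp. 613–622.

[15] A. Gupta, *Steiner points in tree metrics don't (really) help*, in Proc. 12th SODA, 2001.

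[16] A. Gupta, I. Newman, Y. Rabinovich, and A. Sinclair, *Cuts, trees and $\ell_1$-embeddings of graphs*, Combinatorica, 24 (2004), pp. 233–269.

[17] A. Gupta, K. Talwar, and D. Witmer, *Sparsest cut on bounded treewidth graphs: Algorithms and hardness results*, in Proc. 45th STOC, 2013.

[18] H. Karloff, S. Khot, A. Mehta, and Y. Rabani, *On earthmover distance, metric labeling, and 0-extension*, in Proc. 38th STOC, 2006, pp. 547–556.

[19] J. Kleinberg and É. Tardos, *Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields*, J. ACM, 49 (2002).

[20] R. Manokaran, J. Naor, P. Raghavendra, and R. Schwartz, *SDP gaps and UGC hardness for multiway cut, 0-extension, and metric labeling*, in Proc. 40th STOC, 2008.

[21] MIT Hardness Group, J. Brunner, E. D. Demaine, F. Frei, T. Gomez, M. Hecher, J. Li, and J. Lynch, *ETH is dead, long live SH*, arXiv:2611.02650, 2026.

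[22] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, September 2026.

[23] C. H. Papadimitriou and M. Yannakakis, *Optimization, approximation, and complexity classes*, J. Comput. System Sci., 43 (1991), pp. 425–440.

[24] G. Schoenebeck, *Linear level Lasserre lower bounds for certain k-CSPs*, in Proc. 49th FOCS, 2008.

[25] R. Schwartz and N. Tur, *The metric relaxation for 0-extension admits an $\Omega(\log^{2/3}k)$ gap*, arXiv:2104.11670, 2021.

[26] R. E. Stearns and H. B. Hunt III, *Power indices and easier hard problems*, Math. Systems Theory, 23 (1990), pp. 209–225.
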